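# The Price of Independent Interventions in Adversarial Causal Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial causal Bayesian optimization (ACBO) scales to large action spaces by dividing the intervention among agents that randomize independently. For monotone submodular rewards, the resulting algorithm D-CBO-MW earns a fraction $\max\{1-c_{avg},\,1/(1+c_{wc})\}$ of the optimum, where $c_{avg}$ and $c_{wc}$ are curvature parameters. We ask whether independence itself causes this loss, and how much a little shared randomness helps. Suppose that in each round the agents see a common signal with $L$ possible values, hidden from the adversary. We determine the optimal approximation factor for every $L$ and every pair of curvatures. Without a curvature bound it is exactly $1-(1+1/L)^{-L}$. Thus D-CBO-MW is optimal among all independently randomizing algorithms, while one shared bit raises its factor from $1/2$ to $5/9$. The impossibility result allows unlimited computation and public communication, and lasts for exponentially many rounds. The signal becomes unnecessary if the mechanisms are known, or if each unknown mechanism has few agents upstream in the causal graph.

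## 1 Introduction

What does a team lose when its members must flip their own coins? In ACBO (Sussex et al., 2024), a learner and an adversary repeatedly intervene on a causal model with unknown mechanisms. The algorithm CBO-MW has no regret, but it keeps a weight for every joint intervention. Its scalable variant, D-CBO-MW, gives each component of the intervention to a separate agent. In a shared mobility system, for example, each truck draws its own depot.

For monotone submodular rewards, D-CBO-MW is only guaranteed half of the optimum in the worst case. This looks improvable. When each reward function can be queried after the round, independent agents reach $1-1/e$ (Zhang et al., 2025), and the learned causal model exists to answer such counterfactual queries.

We show that no improvement is possible. To pass $1/2$, the agents must learn what happens when a large fraction of them abstain together. Independent coins almost never produce that event by surprise, so the adversary can anticipate every such experiment and make it uninformative. A hidden signal with $L$ values lets the team test $L$ levels of participation unannounced. We prove that this is, in the worst case, the best use of the signal.

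We give an algorithm, S-CBO-MW, that uses the signal in this way at the oracle cost of D-CBO-MW (Theorem 1). We prove a matching impossibility result for every $L$ and both curvatures (Theorem 2). We then show that the barrier requires unknown mechanisms (Theorem 3) with many agents upstream (Theorem 4). The contribution is theoretical, and all proofs are in the appendix.

## 2 Background and Problem Statement

**Structural causal models.** We are given a directed acyclic graph. Each variable is a function of its parents, called its mechanism, plus independent noise. Some mechanisms are unknown. The sink $Y$ is the reward.

**Interventions.** There are $m\ge2$ agents. Agent $i$ chooses $a_i$ from a set $\mathcal A_i\subset[0,1]^d$ of at most $K$ actions. This set contains $0$, which means abstaining. Vector actions cover the one-hot depot choices in the mobility application. We write $a\in\mathcal A=\prod_i\mathcal A_i$ for the joint action and $a'\in\mathcal A'$ for the adversary's action. Actions enter the graph as root nodes, and $r(a,a')=\mathbb E[Y\mid a,a']\in[0,1]$.

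**Problem statement.** In each round $t\le T$, both sides act simultaneously. The actions and all variables are then revealed. The public history $H_t$ contains everything from earlier rounds, including past signals, together with all messages and public random bits.

**Definition 1.** An *$L$-signal algorithm* maps $H_t$ to a distribution on $\{1,\dots,L\}$ and to product distributions $P_t^1,\dots,P_t^L$ on $\mathcal A$. It draws a signal $J_t$ from the former and plays $a_t\sim P_t^{J_t}$.

The adversary knows the model, the algorithm and $H_t$. Given $H_t$, its action $a'_t$ is independent of $(J_t,a_t)$.

D-CBO-MW is a one-signal algorithm. So is any protocol with private coins and public messages, because independent random tapes remain independent given a public transcript.

**Regularity assumptions.** Write $r_t=r(\cdot,a'_t)$. We assume that each $r(\cdot,a')$ vanishes at $0$ and extends to a Lipschitz, monotone, DR-submodular function on $\mathbb R_+^{md}$. DR-submodular means that $r_t(y+v)-r_t(y)$ is nonincreasing in $y$ for every $v\ge0$.

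Let $p_t=\nabla r_t(0)$ and $q_t=\nabla r_t(2\cdot\mathbf 1)$. All partial derivatives are taken from the right. Then

$$\langle q_t,v\rangle\le r_t(y+v)-r_t(y)\le\langle p_t,v\rangle\qquad(y,v\ge0,\ \ y+v\le2\cdot\mathbf1).\tag{1}$$

For $0\le\bar c\le c\le1$, an adversary is *$(\bar c,c)$-curved* if, almost surely and coordinatewise,

$$\sum_tq_t\ge(1-\bar c)\sum_tp_t\qquad\text{and}\qquad q_t\ge(1-c)p_t\ \text{ for all }t.$$

These are the conditions $c_{avg}\le\bar c$ and $c_{wc}\le c$ on the game curvatures of Sessa et al. (2021). Every adversary is $(1,1)$-curved.

**Performance metric.** Let $\mathrm{ALG}=\sum_tr_t(a_t)$ and $\mathrm{OPT}=\max_{o\in\mathcal A}\sum_tr_t(o)$. A factor $\alpha$ is *achievable* if some algorithm guarantees

$$\mathbb E\,\mathrm{ALG}\ge\alpha\,\mathbb E\,\mathrm{OPT}-\mathrm{poly}(m,K,V_T)\,T^{1-\Omega(1)}.$$

Here $V_T$ is the cost of estimating the mechanisms, defined in Section 4.1.

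## 3 Related Work

**Distributed learning of submodular rewards.** Sessa et al. (2021) proved the factor $\max\{1-\bar c,1/(1+c)\}$ for Gaussian process models, and Sussex et al. (2024) extended it to causal models. Recent distributed bandit algorithms also obtain $1/(1+c)$ on complete communication networks (Sharma et al., 2026).

When the reward function can be queried, $1-c/e$ is attainable offline (Sviridenko et al., 2017), online with an average curvature (Harvey et al., 2020), and by multiple agents (Zhang et al., 2025). Centralized bandit algorithms attain $1-1/e$ by randomizing their exploration (Golovin et al., 2014; Foster and Rakhlin, 2021; Wan et al., 2023). To our knowledge, no earlier work asks how much correlation that exploration requires.

**Shared randomness in teams.** Independent randomization can lower the value of a known game (von Stengel and Koller, 1997), and Brice et al. (2026) study partially shared random sources. Bubeck et al. (2020) prove linear regret for multi-player bandits with collisions, no shared randomness and an adaptive adversary. For known monotone submodular rewards, independence costs at most a factor $1-1/e$ (Agrawal et al., 2012). The further loss that we identify comes from having to learn.

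**Techniques.** Evaluating marginal gains at scaled-down solutions is the idea behind non-oblivious local search (Filmus and Ward, 2014; Zhang et al., 2022). The number $1-(1+1/L)^{-L}$ is the guarantee of an offline local search with $L$ parts due to Buchbinder and Feldman (2024). Our weights without curvature are analogous to theirs. Hiding an optimum by making a function locally symmetric is due to Mirrokni et al. (2008) and Vondrák (2013). Our adversary imposes this symmetry only at the $L$ participation levels currently in use, and needs only a constant number of candidate models.

## 4 Method

### 4.1 Calibrated models

We access the causal model through an optimistic oracle.

**Assumption 1.** There are functions $\mathrm{UCB}_t:\mathcal A\times\mathcal A'\to[0,1]$ and $\psi_t:\mathcal A\times\mathcal A'\to\mathbb R_+$, determined by $H_t$, such that however actions are chosen:

1. with probability at least $1-1/T$, we have $0\le\mathrm{UCB}_t-r\le\sqrt{\psi_t}$ everywhere, for all $t$;
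2. $\mathbb E\sum_t\psi_t(a_t,a'_t)\le V_T$.

Lemmas 1 and 2 of Sussex et al. (2024) give property 1 for their causal UCB, truncated at $1$. There, $\psi_t$ is $\Lambda^2$ times the sum over the $n$ nodes of the expected posterior variance at the node's input, with

$$\Lambda=2\beta_T(1+L_f+2\beta_TL_\sigma)^N\Delta^N\sqrt n$$

in their notation. The information gain bound of Srinivas et al. (2010) then gives $V_T=O(\Lambda^2n\gamma_T)$. Our proofs use only Assumption 1.

### 4.2 Participation levels

For $\kappa\in[0,1]$, define

$$\rho_L(\kappa)=\max\Big\{(1+\kappa\delta_1)\prod_{j=2}^L(1+\delta_j)\ :\ \delta_j\ge0,\ \sum_{j=1}^L\delta_j=1\Big\}.\tag{2}$$

The logarithm of the objective is concave. Its first-order conditions give $\rho_1(\kappa)=1+\kappa$ and, for $L\ge2$,

$$\rho_L(\kappa)=\begin{cases}\kappa\big(1+\frac1{\kappa L}\big)^L&\text{if }\kappa\ge1-1/L,\\[2pt] \big(1+\frac1{L-1}\big)^{L-1}&\text{otherwise.}\end{cases}$$

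Take a maximizer of (2). The participation levels are $s_j=\delta_1+\dots+\delta_j$. With $\pi_j=\prod_{l=j}^L(1+\delta_l)^{-1}$ and $\pi_{L+1}=1$, their weights are

$$w_1=\pi_2\Big(1-\frac\kappa{1+\kappa s_1}\Big),\qquad w_j=\delta_j\pi_j=\pi_{j+1}-\pi_j\quad(j\ge2).$$

The weights are nonnegative and sum to $W=1-\kappa/\rho_L(\kappa)\in[1/2,1]$. Put $\bar w=w/W$.

### 4.3 The S-CBO-MW algorithm

For a product distribution $x$ on $\mathcal A$, let $x^{(s)}$ be the product distribution in which agent $i$ samples from $x_i$ with probability $s$ and otherwise abstains.

> **Algorithm 1: Signalled CBO-MW (S-CBO-MW).**
> The inputs are $L$, $\kappa$ and $\varepsilon\in(0,1]$. Set $\tau=\sqrt{8\ln K/T}$ and let each $x_{1,i}$ be uniform. For $t=1,\dots,T$:
>
> 1. With probability $1-\varepsilon$ set $J_t=L$. Otherwise draw $J_t\sim\bar w$.
> 2. Play $a_t\sim x_t^{(s)}$ with $s=\max\{s_{J_t},1/m\}$.
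> 3. Observe $a'_t$ and all variables.
> 4. Draw a fresh index $j\sim\bar w$ and a simulated action $b\sim x_t^{(s_j)}$.
> 5. For each $i$ and $v\in\mathcal A_i$, set $x_{t+1,i}(v)\propto x_{t,i}(v)\exp\big(\tau\,\mathrm{UCB}_t((v,b_{-i}),a'_t)\big)$.

This is an $L$-signal algorithm. Like D-CBO-MW, it makes $\sum_i|\mathcal A_i|$ oracle calls per round. For $L=1$ one may take $b=a_t$ without changing the analysis, and this recovers D-CBO-MW.

## 5 Analysis

The optimal factor is

$$\boxed{\ \alpha_L(\bar c,c)=\max\Big\{1-\frac{\bar c}{\rho_L(1)-1},\ \ 1-\frac c{\rho_L(c)}\Big\}.\ }$$

We run Algorithm 1 with $\kappa=1$ if the first term is larger, and with $\kappa=c$ otherwise.

**Theorem 1.** *Under Assumption 1, against every $(\bar c,c)$-curved adversary, S-CBO-MW satisfies*

$$\mathbb E\,\mathrm{ALG}\ge\alpha_L(\bar c,c)\,\mathbb E\,\mathrm{OPT}-\varepsilon T\,\mathbf 1\{L>1\}-4m\sqrt{TV_T/\varepsilon}-m\sqrt{2T\ln K}-2m.$$

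For $L=1$, take $\varepsilon=1$. For $L>1$ and $T\ge m^2V_T$, take $\varepsilon=(m^2V_T/T)^{1/3}$. The two terms involving $\varepsilon$ then total $5(m^2V_T)^{1/3}T^{2/3}$.

Our main result is that no algorithm has a better factor.

**Theorem 2.** *Fix $L\ge1$, $0<\bar c\le c\le1$ and $\varepsilon\in(0,1)$. There is a constant $C$ with the following property. For every $m$ there is a family of at most $C$ noiseless models on a common graph, with $K,|\mathcal A'|\le C$, that satisfies Assumption 1 with $V_T\le C$. For every horizon $C\le T\le e^{m/C}/C$ and every $L$-signal algorithm, some model in the family and some $(\bar c,c)$-curved adversary give*

$$\mathbb E\,\mathrm{OPT}\ge T/4\qquad\text{and}\qquad\mathbb E\,\mathrm{ALG}\le\big(\alpha_L(\bar c,c)+\varepsilon\big)\,\mathbb E\,\mathrm{OPT}.$$

Taking $T$ exponential in $m$ shows that **$\alpha_L(\bar c,c)$ is the largest factor achievable by $L$-signal algorithms.**

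These instances are statistically easy for a centralized learner. They have one unknown mechanism, which is linear in a constant number of parents. CBO-MW, with the oracle of Appendix B.2, has ordinary regret $O(\sqrt{mT})$ on them.

In the construction, one of several depots is secretly the best. The adversary closes the few depots that the team is about to use heavily. It then chooses a reward under which the open depots are indistinguishable near the team's $L$ participation levels. Concentration keeps the team near those levels, so it never finds the best depot.

**Comparison with D-CBO-MW.** We have $\alpha_1=\max\{1-\bar c,1/(1+c)\}$. Both branches of the known guarantee are therefore optimal. In particular, the natural strengthening to $1/(1+\bar c)$ is false. With one shared bit, $\alpha_2>\alpha_1$ whenever $\bar c>0$. As $L$ grows, $\alpha_L$ tends to

$$\alpha_\infty=\max\{1-\bar c/(e-1),\ 1-c/e\}.$$

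| $(\bar c,c)$ | $L=1$ | $L=2$ | $L=4$ | $L\to\infty$ | Known mechanisms, any $L$ |
|---|---|---|---|---|---|
| $(1,1)$ | 0.500 | 0.556 | 0.590 | 0.632 | 0.632 |
| $(1/2,1)$ | 0.500 | 0.600 | 0.653 | 0.709 | 0.816 |
| $(1/2,1/2)$ | 0.667 | 0.750 | 0.789 | 0.816 | 0.816 |

*Table 1: Optimal factors. The last column follows from Theorem 3.*

## 6 When Independent Randomization Suffices

If there is nothing to learn, a signal of fixed size does not improve the worst-case factor.

**Theorem 3.** *Suppose that $r$ is known.*

*(a) A one-signal algorithm has $\mathbb E\,\mathrm{ALG}\ge(1-\bar c/e)\,\mathbb E\,\mathrm{OPT}-m\sqrt{T\ln K/2}$ against every $(\bar c,1)$-curved adversary.*

*(b) Fix $L$ and $\varepsilon>0$. For all large $m$ there is an instance, with $K$ independent of $m$, such that for every $T$ and every $L$-signal algorithm, some $(\bar c,\bar c)$-curved adversary gives $\mathrm{OPT}\ge(1-\varepsilon)T$ and $\mathbb E\,\mathrm{ALG}\le(1-\bar c/e+\varepsilon)T$.*

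Part (a) uses the surrogate of Zhang et al. (2025), and we include it for comparison. Together with Theorem 2, it isolates the cost of learning as the gap between $\alpha_L$ and $1-\bar c/e$.

The causal graph can also replace the signal. Call the oracle *$k$-local* if $\psi_t$ is a sum of nonnegative terms, each depending on the actions of at most $k$ agents. The oracle of Section 4.1 is $k$-local when every node with an unknown mechanism has at most $k$ agents among its ancestors. Indeed, known mechanisms have zero variance, and the input to a node depends only on its ancestors.

**Theorem 4.** *Suppose the oracle is $k$-local, and let $\varepsilon\in(0,1/2]$. Replace steps 1 and 2 of Algorithm 1 by "play $a_t\sim x_t^{(1-\varepsilon)}$". For every value of the parameter $L$, this is a one-signal algorithm, and against $(\bar c,c)$-curved adversaries*

$$\mathbb E\,\mathrm{ALG}\ge\alpha_L(\bar c,c)\,\mathbb E\,\mathrm{OPT}-\varepsilon T-m\sqrt{TV_T/\varepsilon^k}-m\sqrt{2T\ln K}-2m.$$

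Here $L$ affects only the simulation and can be arbitrarily large. Independent agents therefore come within any fixed accuracy of $\alpha_\infty$ once $T\ge e^{O(k)}m^2(V_T+\ln K)$.

Conversely, apply Theorem 2 with $k$ agents and add $m-k$ agents that affect nothing. Exceeding $\alpha_1$ by a constant then takes $e^{\Omega(k)}$ rounds, so the exponential dependence on $k$ is necessary.

## 7 Conclusion

We determined the optimal approximation factor for distributed ACBO as a function of the size of a shared signal and the two game curvatures. The guarantee of D-CBO-MW is the exact limit of independent randomization, and one hidden bit improves it.

The impossibility results use an adaptive, computationally unbounded adversary, as ACBO permits. Against an oblivious adversary, public coins already serve as hidden signals. We have not determined whether the $T^{2/3}$ error term is necessary at the exact factor $\alpha_L$ for $L\ge2$.

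## Appendix A: Proof of Theorem 1

### A.1 From the agents' regrets to the team's reward

Fix a round and drop the index $t$. Let $x$ be a product distribution and $o\in\mathcal A$. Draw $v\sim x$. Obtain $b^s\sim x^{(s)}$ by keeping each $v_i$ independently with probability $s$ and replacing it by $0$ otherwise. Define

$$h(s)=\mathbb E\,r(b^s),\qquad \bar h(s)=\mathbb E\,r(o+b^s),\qquad \Gamma(s)=\sum_i\mathbb E\big[r(o_i,b^s_{-i})-r(v_i,b^s_{-i})\big].$$

**Lemma 1.** *The function $h$ is concave, $h(0)=0$, and $h'(0)\le\langle p,\mathbb Ev\rangle$. Moreover,*

$$\Gamma(s)\ge\bar h(s)-h(s)-h'(s),\tag{3}$$

$$\bar h(s)\ge r(o)+s\langle q,\mathbb Ev\rangle,\tag{4}$$

$$\bar h(s)\ge(1-s)r(o)+s\big(h(1)+\langle q,o\rangle\big).\tag{5}$$

*Proof.* Both $h$ and $\bar h$ are polynomials. Their second derivatives are sums, over pairs of distinct agents, of expected second differences of $r$. These are nonpositive, so both functions are concave. Also

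$$h'(s)=\sum_i\mathbb E\big[r(v_i,b^s_{-i})-r(0,b^s_{-i})\big],$$

so (1) bounds $h'(0)$.

Add the blocks $o_i$ to $b^s$ one at a time. Diminishing returns gives

$$r(o+b^s)-r(b^s)\le\sum_i\big[r(o_i,b^s_{-i})-r(0,b^s_{-i})\big].$$

Taking expectations proves (3). Inequality (4) follows from (1). So does $\bar h(1)\ge h(1)+\langle q,o\rangle$, which gives (5) by concavity of $\bar h$. ∎

**Lemma 2.** *If $h$ is concave and differentiable on $[0,1]$ with $h(0)=0$, then*

$$\sum_jw_j\big[h(s_j)+h'(s_j)-(1-\kappa)s_jh'(0)\big]\le h(1).$$

*If $\kappa=1$, then also $\sum_jw_js_j=1-W$.*

*Proof.* For $j\ge2$, concavity gives $\delta_jh'(s_j)\le h(s_j)-h(s_{j-1})$. Hence

$$\sum_{j\ge2}w_j[h(s_j)+h'(s_j)]\le\sum_{j\ge2}\big[\pi_{j+1}h(s_j)-\pi_jh(s_{j-1})\big]=h(1)-\pi_2h(s_1).$$

For $h(s)=s$ this is an equality. Since $\sum_{j\ge2}w_j=1-\pi_2$, it yields $\sum_{j\ge2}w_js_j=\pi_2(1-s_1)$.

Let $Q=h(s_1)/s_1$, or $Q=h'(0)$ if $s_1=0$. Then $h'(s_1)\le Q\le h'(0)$. The sum in the lemma is therefore at most

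$$h(1)+Q\big[w_1(1+\kappa s_1)-\pi_2s_1-(1-\kappa)\pi_2(1-s_1)\big].$$

The bracket is zero by the choice of $w_1$. For $\kappa=1$, we have $\sum_jw_js_j=w_1s_1+\pi_2(1-s_1)=\pi_2/(1+s_1)=1-W$. ∎

Now let $o$ attain OPT, and define $h_t,\bar h_t,\Gamma_t$ from $r_t$ and $x_t$. Put

$$F=\sum_th_t(1),\qquad R=\sum_t\sum_j\bar w_j\Gamma_t(s_j).$$

The next two bounds hold on every realization that satisfies the curvature conditions.

*Case $\kappa=c$.* Inequality (4) and $q_t\ge(1-c)p_t$ give $\bar h_t(s)\ge r_t(o)+(1-c)sh_t'(0)$. By (3) and Lemma 2, $WR\ge W\,\mathrm{OPT}-F$. That is,

$$F\ge\big(1-c/\rho_L(c)\big)\mathrm{OPT}-WR.\tag{6}$$

*Case $\kappa=1$.* We have $\sum_t\langle q_t,o\rangle\ge(1-\bar c)\sum_t\langle p_t,o\rangle\ge(1-\bar c)\mathrm{OPT}$. So (5) gives $\sum_t\bar h_t(s)\ge(1-\bar cs)\mathrm{OPT}+sF$. By (3) and Lemma 2,

$$WR\ge\big(W-\bar c(1-W)\big)\mathrm{OPT}-WF.$$

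Since $(1-W)/W=1/(\rho_L(1)-1)$,

$$F\ge\Big(1-\frac{\bar c}{\rho_L(1)-1}\Big)\mathrm{OPT}-R.\tag{7}$$

### A.2 Bounding the agents' regrets

The oracle is queried at simulated actions, but Assumption 1 controls its error at played actions. The next lemma connects the two.

**Lemma 3.** *For $\psi\ge0$, $s\in[0,1]$ and $\tilde s=\max\{s,1/m\}$,*

$$\sum_i\mathbb E\sqrt{\psi(v_i,b^s_{-i})}\le4m\sqrt{\mathbb E\,\psi(b^{\tilde s})}.$$

*Proof.* Condition on $v$. On the left, a given set of $n\ge1$ kept agents has total weight $ns^{n-1}(1-s)^{m-n}$. This is at most $en/\tilde s$ times its probability $\tilde s^n(1-\tilde s)^{m-n}$ under $b^{\tilde s}$. The claim is immediate if $s=\tilde s$, and otherwise follows from $(1-1/m)^{m-1}\ge1/e$.

Under $b^{\tilde s}$ we have $\mathbb E\,n^2/\tilde s^2\le m^2+m/\tilde s\le2m^2$. Apply Cauchy–Schwarz and use $e\sqrt2<4$. ∎

For $u\in\mathcal A_i$, let $G_{t,i}(u)=\sum_j\bar w_j\,\mathbb E\,r_t(u,b_{-i}^{s_j})$, with the expectation over the simulated action only. Define $\hat G_{t,i}$ in the same way from $\mathrm{UCB}_t(\cdot,a'_t)$. Then

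$$R=\sum_{i,t}\big[G_{t,i}(o_i)-\langle x_{t,i},G_{t,i}\rangle\big].$$

Set

$$\hat R=\sum_i\max_u\sum_t\big[\hat G_{t,i}(u)-\langle x_{t,i},\hat G_{t,i}\rangle\big],\qquad \Psi_t=\sum_{i,j}\bar w_j\,\mathbb E\sqrt{\psi_t\big((v_i,b^{s_j}_{-i}),a'_t\big)}.$$

On the event in Assumption 1, $R\le\hat R+\sum_t\Psi_t$. Outside it, $R\le\hat R+2mT$.

The gains used in step 5 lie in $[0,1]$ and have mean $\hat G_{t,i}$ given $(H_t,a'_t)$. Multiplicative weights has regret at most $\sqrt{T\ln K/2}$ on every sequence of gains in $[0,1]$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Replacing the gains by their conditional means adds a term of mean zero and the maximum of at most $K$ martingales, whose increments have conditional range at most $1$. By Hoeffding's lemma, this maximum has expectation at most $\sqrt{T\ln K/2}$. Thus

$$\mathbb ER\le m\sqrt{2T\ln K}+2m+\mathbb E\sum_t\Psi_t.\tag{8}$$

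Given $(H_t,a'_t)$, the signal equals $j$ with probability at least $\varepsilon\bar w_j$. This step needs the signal to be hidden from the adversary. Lemma 3 and Jensen's inequality now give

$$\Psi_t\le4m\sqrt{\mathbb E[\psi_t(a_t,a'_t)\mid H_t,a'_t]/\varepsilon}.$$

By Cauchy–Schwarz, $\mathbb E\sum_t\Psi_t\le4m\sqrt{TV_T/\varepsilon}$.

Finally, $s_L=1$, so $\mathbb E\,\mathrm{ALG}\ge\mathbb EF-\varepsilon T\,\mathbf1\{L>1\}$. Combine this with (8), with (6) or (7), and with $W\le1$. ∎

## Appendix B: Proof of Theorem 2

Write $\alpha=\alpha_L(\bar c,c)$. Choose $\gamma$, the reciprocal of an integer, so small that

$$\zeta:=10L\gamma/\bar c\le\varepsilon/20,$$

and put $\eta=\gamma^3$.

### B.1 A reward that is symmetric at $L$ prescribed levels

Below, $u$ is the fraction of agents at the good depot and $y$ is the fraction at other open depots.

**Lemma 4.** *For every $\mathbf s\in[0,1]^L$ there is a Lipschitz, monotone, DR-submodular function $g=g_{\mathbf s}$ on $\mathbb R_+^2$, with $g(0,0)=0$, such that:*

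1. *$g(0,1)\ge1$, and $g(z,0)\le\alpha+2\zeta$ for $z\le1$;*
2. *$g(y,u)=g(y+u,0)$ if $u\le\eta$ and, for some $j$, both $y$ and $y+u$ lie within $\gamma$ of $s_j$;*
3. *everywhere, $(1-c)\,\partial_yg(0,0)\le\partial_yg\le2$ and $(1-\bar c)\,\partial_ug(0,0)\le\partial_ug\le2$.*

*Proof.* We first choose $\ell$ and $\phi$ so that $\ell y+\phi(y)+u(1-\phi(y))$ is approximately symmetric near the levels. We then make the symmetry exact.

**Step 1: the profile.** Let $I_1<\dots<I_n$ be the connected components of $\bigcup_j[s_j-2\gamma,s_j+2\gamma]$. There are $n\le L$ of them, each of length at most $4L\gamma$. Their right endpoints satisfy $0<t_1<\dots<t_n\le1+2\gamma$. Put $t_0=0$ and

$$\delta_k=t_k-t_{k-1},\qquad\Pi_k=\prod_{l\le k}(1+\delta_l)^{-1},$$

$$\beta=\min\Big\{\frac{\bar c}{1-\Pi_n},\ \frac{c(1+\delta_1)}{1+c\delta_1}\Big\}\in(0,1],\qquad\ell=1-\beta.$$

Let $\phi$ vanish on $(-\infty,0]$, interpolate the values $\phi(t_k)=\beta(1-\Pi_k)$ linearly, and stay constant after $t_n$. Its slope on $[t_{k-1},t_k)$ is $\beta\Pi_k$. So $\phi$ is nondecreasing, $1$-Lipschitz and concave on $\mathbb R_+$, and

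$$\ell+\phi'(y)=1-\phi(t_k)\qquad\text{for }y\in[t_{k-1},t_k).\tag{9}$$

The two upper bounds on $\beta$ give, respectively,

$$\phi\le\bar c,\qquad\ell\ge(1-c)\big(\ell+\phi'(0)\big).\tag{10}$$

Let $A(\kappa)=(1+\kappa\delta_1)\prod_{k=2}^n(1+\delta_k)$. Then

$$\beta\Pi_n=\min\{\bar c/(A(1)-1),\ c/A(c)\}.$$

The function $\ln A(\kappa)$ is nondecreasing and $1$-Lipschitz in each $\delta_k$, and $\sum_k\delta_k\le1+2\gamma$. Hence (2) gives $A(\kappa)\le e^{2\gamma}\rho_L(\kappa)$.

Since $\rho_L(1)\ge2$, the maps $z\mapsto\bar c/(e^z\rho_L(1)-1)$ and $z\mapsto ce^{-z}/\rho_L(c)$ are $2$-Lipschitz on $z\ge0$. Therefore

$$\ell+\phi(t_n)=1-\beta\Pi_n\le\alpha+4\gamma.\tag{11}$$

**Step 2: flattening.** Let $\chi(y)=t_k$ on $I_k$, and $\chi(y)=y$ elsewhere. The function $D_0=1-\phi\circ\chi$ is nonincreasing with values in $[0,1]$. Let $D$ be its convolution with the density $(\gamma-|z|)_+/\gamma^2$. Then:

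- $D$ is nonincreasing, at most $1$, and constant on $[2,\infty)$.
- $|D-(1-\phi)|\le5L\gamma$, because $|\chi(y)-y|\le4L\gamma$.
- $D'$ is $\gamma^{-2}$-Lipschitz, because $D''(y)=\gamma^{-2}[D_0(y+\gamma)-2D_0(y)+D_0(y-\gamma)]$ almost everywhere.
- If $s_j\in I_k$, then $D=1-\phi(t_k)$ on $[s_j-\gamma,s_j+\gamma]$.

Define $\xi(z)=\gamma\int_0^z(3-x)_+\,dx$ and

$$\mu(y,u)=\begin{cases}D(y)&u<\eta,\\1-\phi(y)-5L\gamma&\eta\le u<1,\\1-\bar c-5L\gamma&u\ge1.\end{cases}$$

By the first two bullets and (10), $\mu$ is nonincreasing in both variables. With $\hat u=\min\{u,1\}$, set

$$g(y,u)=\ell y+\phi(y)+\int_0^u\mu(y,x)\,dx+\xi(y+\hat u)+\zeta\cdot(y+u).$$

**Step 3: diminishing returns.** The right partial derivatives are

$$\partial_ug=\mu(y,u)+\xi'(y+u)\mathbf1\{u<1\}+\zeta,$$

$$\partial_yg=\ell+\zeta+\phi'(y)\big(1-(\hat u-\eta)_+\big)+\big[\min\{u,\eta\}D'(y)+\xi'(y+\hat u)\big].$$

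Every term is nonincreasing in $u$. Every term outside the square bracket is also nonincreasing in $y$.

Consider the bracket as a function of $y$. For $y\le2$, its first summand is $\gamma$-Lipschitz and its second has slope $-\gamma$. For $y\ge2$, its first summand vanishes. So the bracket is nonincreasing in $y$. It is zero for $y\ge3$ and hence nonnegative everywhere.

Thus $g$ is DR-submodular, and

$$\partial_yg\ge\ell+\zeta>0,\qquad\partial_ug\ge1-\bar c-5L\gamma+\zeta>0.\tag{12}$$

**Step 4: the three properties.** We have $g(0,1)\ge1-5L\gamma+\zeta\ge1$. By (11), $g(z,0)\le\alpha+7\gamma+\zeta\le\alpha+2\zeta$ for $z\le1$. This is property 1.

For property 2, suppose $s_j\in I_k$. Both $y$ and $y+u$ lie in $[t_{k-1},t_k)$. By (9) and the last bullet,

$$\ell u+\phi(y+u)-\phi(y)=uD(y),$$

which is the required equality.

At the origin,

$$\partial_yg=\ell+\phi'(0)+3\gamma+\zeta,\qquad\partial_ug\le1+3\gamma+\zeta.$$

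Both are at most $2$. Property 3 now follows from (10), (12) and $c\zeta\ge\bar c\zeta\ge5L\gamma+3\gamma$. ∎

### B.2 The causal models

To control the average curvature, we reveal the best depot in stages. Put

$$B=\lceil2L/(\eta\zeta)\rceil,\qquad M=\lceil2/(\bar c\zeta)\rceil,\qquad\Theta=\{1,\dots,B\}^M,\qquad d=|\Theta|.$$

Both depots and models are indexed by words in $\Theta$. Each agent chooses $0$ or the unit vector of a depot. Let $U_\vartheta=\frac1m\sum_ia_{i,\vartheta}$.

An adversary action is either a symbol $\star$ or a triple $(n,S,\mathbf s)$, with $1\le n\le M$, $S\subseteq\{1,\dots,B\}$ and $\mathbf s\in\{0,\gamma,2\gamma,\dots,1\}^L$.

Given a model $\theta$ and an index $n$, let $u_k$ be the sum of $U_\vartheta$ over words $\vartheta$ that begin with $(\theta_1,\dots,\theta_{n-1},k)$. Define

$$r_\theta\big(a,(n,S,\mathbf s)\big)=\tfrac12\,g_{\mathbf s}\Big(\sum_{k\in S\setminus\{\theta_n\}}u_k,\ \ \mathbf1\{\theta_n\in S\}\,u_{\theta_n}\Big),\qquad r_\theta(a,\star)=\sum_\vartheta U_\vartheta.$$

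The arguments of $g_{\mathbf s}$ are nonnegative linear functions of $a$. So these rewards satisfy the regularity assumptions, and by property 3 they lie in $[0,1]$ on $\mathcal A$.

The graph has layers $a\to U\to Z\to Y$ and edges $a'\to Z$. The mechanisms of $U$ and of $Z_\vartheta=r_\vartheta(a,a')$ are known. The only unknown mechanism is the linear map $Y=Z_\theta$.

Let $\mathrm{UCB}_t$ be the maximum of $r_\vartheta$ over the models consistent with $H_t$. Let $\psi_t(a,a')$ be $1$ if these models disagree at $(a,a')$, and $0$ otherwise. Every round with $\psi_t(a_t,a'_t)=1$ eliminates a model, so Assumption 1 holds with $V_T=d$.

Take $C=\max\{d+1,\ |\mathcal A'|,\ M^2,\ 2/\eta^2,\ (B+2)/\zeta\}$.

### B.3 The adversary

There are $M$ stages of $T_0=\lfloor T/(M+1/\bar c)\rfloor$ rounds each. In the remaining $T_1=T-MT_0$ rounds, the adversary plays $\star$. Since $T\ge M^2$,

$$T_0/\bar c\le T_1\le T/(\bar cM)+M\le\zeta T.\tag{13}$$

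In round $t$ of stage $n$, the adversary computes $P_t^1,\dots,P_t^L$ from the history and sets

$$S_t=\{k:\ \mathbb E_{P_t^j}u_k\le\eta/2\ \text{ for all }j\}.$$

Since $\sum_ku_k\le1$, this set omits at most $2L/\eta\le\zeta B$ indices. Let $z=\sum_{k\in S_t}u_k$, and let $s_j$ be the grid point nearest to $\mathbb E_{P_t^j}z$. The adversary plays $(n,S_t,\mathbf s)$.

**Curvature.** Fix a coordinate $(i,\vartheta)$. In a round of a stage, the partial derivative of $r_t$ in this coordinate is $\partial_yg/(2m)$, $\partial_ug/(2m)$ or $0$. Which case applies does not depend on $a$. Property 3 and $\bar c\le c$ give $q_t\ge(1-c)p_t$.

Now consider this coordinate of $q_t-(1-\bar c)p_t$. It is nonnegative in the last two cases and at least $-1/m$ in the first. The first case occurs only in the stage indexed by the first position where $\vartheta$ and $\theta$ differ. In each $\star$ round the reward is linear, and the coordinate equals $\bar c/m$.

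The sum over all rounds is therefore at least $(\bar cT_1-T_0)/m\ge0$. So the adversary is $(\bar c,c)$-curved.

### B.4 The rewards of the algorithm and the comparator

Call a round of a stage *typical* if

$$u_k\le\eta\ \text{ for all }k\in S_t\qquad\text{and}\qquad\big|z-\mathbb E_{P_t^{J_t}}z\big|\le\eta/2.$$

Given $\theta$, the history and the signal, each $u_k$ and $z$ is an average of $m$ independent Bernoulli variables. By Hoeffding's inequality, a round is atypical with probability at most

$$(B+2)e^{-m\eta^2/2}\le\zeta/T.$$

In a typical round, the arguments $(y,u)$ of $g_{\mathbf s}$ satisfy $y+u=z$ and $u\le\eta$. Both $y$ and $z$ lie within $(\gamma+3\eta)/2\le\gamma$ of $s_{J_t}$. Properties 1 and 2 give

$$Y_t=\tfrac12g_{\mathbf s}(z,0)\le\tfrac12(\alpha+2\zeta).\tag{14}$$

Using (13), we obtain for every $\theta$

$$\mathbb E\,\mathrm{ALG}\le\tfrac T2(\alpha+2\zeta)+\zeta+\zeta T\le\tfrac T2(\alpha+6\zeta).\tag{15}$$

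To bound OPT, draw $\theta$ uniformly. Consider an auxiliary process with the same algorithm and adversary, in which every round of a stage returns $Y_t=\frac12g_{\mathbf s}(z,0)$. Extend the algorithm arbitrarily to histories that no model produces.

Through the end of stage $n$, the auxiliary process depends on $\theta$ only through $\theta_1,\dots,\theta_{n-1}$. Indeed, the rules for $S_t$, $\mathbf s$ and $z$ use only that prefix, and $U$ and $Z$ are known functions of the actions. So in stage $n$ of this process, $S_t$ is independent of $\theta_n$, and $\Pr(\theta_n\notin S_t)\le\zeta$.

Run the real and auxiliary processes with the same $\theta$ and the same random seeds. By (14), they agree unless some round is atypical, which has probability at most $\zeta$. Hence in the real process, $\Pr(\theta_n\notin S_t)\le2\zeta$ in every round of stage $n$.

Sending all agents to depot $\theta$ earns $\frac12g_{\mathbf s}(0,1)\ge\frac12$ whenever $\theta_n\in S_t$. So for some $\theta$,

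$$\mathbb E\,\mathrm{OPT}\ge\tfrac12(T-T_1)(1-2\zeta)\ge\tfrac T2(1-3\zeta)\ge T/4.$$

Finally, $(\alpha+\varepsilon)(1-3\zeta)\ge\alpha+\varepsilon-6\zeta\ge\alpha+6\zeta$. Together with (15), this proves the theorem. ∎

## Appendix C: Proofs for Section 6

**Proof of Theorem 3(a).** Play $a_t\sim x_t$. Agent $i$ runs multiplicative weights on the gains

$$u\ \mapsto\ \int_0^1e^{s-1}\,\mathbb E\,r_t(u,b^s_{-i})\,ds+e^{-1}\langle q_{t,i},u\rangle,$$

which lie in $[0,1]$ by (1). We have $\int_0^1se^{s-1}ds=1/e$ and $\int_0^1e^{s-1}(h+h')\,ds=h(1)$. By (3) and (4), the agents' combined regret against $o$ in round $t$ satisfies

$$\int_0^1e^{s-1}\Gamma_t(s)\,ds+e^{-1}\langle q_t,o-\mathbb Ev\rangle\ge(1-e^{-1})r_t(o)+e^{-1}\langle q_t,o\rangle-h_t(1).$$

Sum over $t$ with $o$ optimal. The left side totals at most $m\sqrt{T\ln K/2}$, and $\sum_t\langle q_t,o\rangle\ge(1-\bar c)\mathrm{OPT}$. Taking expectations gives the claim. ∎

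**Proof of Theorem 3(b).** Use $B$ depots, and let $U_k$ be the fraction of agents at depot $k$. The adversary chooses $S\subseteq\{1,\dots,B\}$, and

$$r(a,S)=(1-\bar c)\sum_{k\in S}U_k+\bar c\Big(1-\prod_{k\in S}(1-U_k)_+\Big).$$

This reward is monotone and DR-submodular, and $q_t\ge(1-\bar c)p_t$.

For a small $\eta>0$, let $S_t=\{k:\mathbb E_{P_t^j}U_k\le\eta/2\text{ for all }j\}$. With probability at least $1-Be^{-m\eta^2/2}$, every $k\in S_t$ has $U_k\le\eta$. The product is then at least $e^{-1/(1-\eta)}$, because $\sum_kU_k\le1$. So the expected reward per round is at most

$$1-\bar c\,e^{-1/(1-\eta)}+Be^{-m\eta^2/2}.$$

Sending everyone to depot $k$ earns $\mathbf1\{k\in S_t\}$. Averaging over $k$ gives $\mathrm{OPT}\ge T(1-2L/(\eta B))$. Choose $\eta$ small, then $B$ large, then $m$ large. ∎

**Proof of Theorem 4.** Inequalities (6), (7) and (8) do not depend on how the played action is drawn. The expected reward in round $t$ is $h_t(1-\varepsilon)\ge(1-\varepsilon)h_t(1)$ by concavity. It remains to bound $\Psi_t$.

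Fix $i$, $j$ and one term of $\psi_t$. Given $v$, the value of this term depends only on which of at most $k$ agents are kept. Each such pattern has probability at least $\varepsilon^k$ under the played distribution, and at most $1$ under $(v_i,b_{-i}^{s_j})$. Summing over the terms gives

$$\mathbb E\,\psi_t\big((v_i,b^{s_j}_{-i}),a'_t\big)\le\varepsilon^{-k}\,\mathbb E[\psi_t(a_t,a'_t)\mid H_t,a'_t].$$

By Jensen's inequality and Cauchy–Schwarz, $\mathbb E\sum_t\Psi_t\le m\sqrt{TV_T/\varepsilon^k}$. Substitute this into (8) and apply (6) or (7). ∎
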